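\documentclass[final]{siamltex}

\usepackage{amsfonts, amsmath, amssymb}

\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\K}{\mathcal{K}}

\title{\sc Block Triangular Preconditioning for Stochastic Galerkin Method with Log-Concave Inputs: The Role of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we ask whether the block triangular preconditioner for stochastic Galerkin systems needs independent random variables in order to be robust for large variance. We consider positive coefficients that are affine in $m$ variables with a log-concave joint density, polynomials of total degree $p$, and exact solves with the two diagonal blocks. For independent variables, the preconditioned spectrum always lies in $[1/64,1]$. For dependent variables, the smallest eigenvalue is at least $1/\min\{\kappa,\,2m+4p+1,\,6(p+1)^2\}$, where $\kappa$ is the contrast of the coefficient. We also construct uncorrelated variables, uniformly distributed on a symmetric convex body, for which it is at most $C/\min\{m,p,\kappa\}$ with an absolute constant $C$. Hence independence cannot be dropped, and for $m$ comparable to $p$ the worst case has exact order $1/\min\{p,\kappa\}$.
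\end{abstract}

\section{Introduction}

The stochastic Galerkin method \cite{ghanem-spanos} turns an elliptic equation with a random coefficient into one large linear system $AU=F$. The coefficient is usually represented by a Karhunen-Lo\`eve expansion in random variables $\xi_1,\dots,\xi_m$, and the solution by polynomials of total degree at most $p$ in these variables. By construction the $\xi_k$ are uncorrelated. They need not be independent, and polynomial chaos bases have been developed for dependent variables as well \cite{jakeman}.

Many preconditioners are available for $A$, among them the mean-based \cite{powell-elman}, Kronecker product \cite{ullmann} and truncation \cite{bespalov} preconditioners. Zheng, Lin and Xu \cite{zheng-lin-xu} separate the polynomials of degree $p$ from those of lower degree and use the lower triangular part $B_T$ of the resulting $2\times2$ block matrix. They prove $\sigma(AB_T^{-1})\subset(0,1]$, estimate the smallest eigenvalue $\mu_{\min}$ for $p=1$, and report that $B_T$ copes with large variance better than the mean-based preconditioner. The same eigenvalue, taken at each degree, enters the bound of Soused\'ik, Ghanem and Phipps \cite{sousedik} for their hierarchical Schur complement preconditioner.

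The strongest estimates of $\mu_{\min}$ that we know are those of Pultarov\'a \cite{pultarova15, pultarova16} and Kub\'inov\'a and Pultarov\'a \cite{kubinova}, who bound the strengthened Cauchy-Schwarz constant $(1-\mu_{\min})^{1/2}$. For independent uniform variables their approach gives $\mu_{\min}\geq(p+1)/(2p+1)>1/2$, however close the coefficient comes to zero. These estimates use a product density and the explicit recurrence coefficients of classical orthogonal polynomials.

In this work, we ask whether such robustness comes from the shape of the density or from its product structure. Some condition on the shape is necessary, since a density with two sharp peaks makes $\mu_{\min}$ arbitrarily small already for $m=p=1$. The natural condition is log-concavity. It is invariant under linear changes of variables, and it covers uniform and truncated Gaussian laws on convex sets, as well as beta, gamma and Dirichlet laws with shape parameters at least one. For a log-concave density, a positive affine coefficient of contrast $\kappa$, and exact block solves, we prove the following.
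\begin{itemize}
\item In all cases $\mu_{\min}\geq1/\min\{\kappa,\,2m+4p+1,\,6(p+1)^2\}$ (Theorem \ref{thm-general}).
\item If the variables are independent, then $\mu_{\min}\geq1/64$ (Theorem \ref{thm-independent}).
\item There are uncorrelated variables, uniform on a symmetric convex body, and a coefficient for which $\mu_{\min}\leq C/\min\{m,p,\kappa\}$ (Theorem \ref{thm-sharp}).
\end{itemize}
The last result says that a convex body of high dimension can behave, on polynomials of high degree, like a density with two peaks. It rests on the failure, in high degree, of a Brunn-Minkowski inequality that Hadwiger \cite{hadwiger} proved for linear polynomials.

Section \ref{sec: model} fixes the model problem. Section \ref{sec: preconditioners} recalls the preconditioners and reduces their analysis to an inequality for polynomials. The lower bounds are proved in Section \ref{sec: convergence}, and the examples are constructed in Section \ref{sec: examples}.

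\section{Model problem and stochastic Galerkin discretization}
\label{sec: model}

On a bounded domain $\mathcal{O}$ we solve
$$
-\nabla\cdot(a(x,\xi)\nabla u(x,\xi))=f_0(x)\;\text{ in }\mathcal{O},\qquad u=0\;\text{ on }\partial\mathcal{O}.
$$
The random vector $\xi\in\R^m$ has a density $\rho$ with support $\Gamma$ and finite moments, and $\E$ denotes integration against $\rho$. The density is \emph{log-concave} if $\rho((1-\theta)\xi+\theta\eta)\geq\rho(\xi)^{1-\theta}\rho(\eta)^\theta$ for all $\xi,\eta$ and $0<\theta<1$. Such a density decays exponentially.

\subsection{Karhunen-Lo\`eve expansion}
The coefficient has the form
\begin{equation}
a(x,\xi)=\bar a(x)+\sum_{k=1}^m\sqrt{\lambda_k}\,b_k(x)\xi_k,\qquad a_{\min}:=\inf_{\mathcal{O}\times\Gamma}a>0,
\label{coefficient}
\end{equation}
with bounded measurable $\bar a$ and $b_k$. Its \emph{contrast} is $\kappa=\sup_{\mathcal{O}\times\Gamma}a/a_{\min}$, and $\kappa=\infty$ is allowed. We call an affine function $\ell\not\equiv0$ on $\R^m$ \emph{admissible} if $\ell\geq0$ on $\Gamma$. Each $a(x,\cdot)$ is admissible.

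\subsection{Stochastic Galerkin discretization}
Let $\Xi_n$ be the space of polynomials of total degree at most $n$, with $\Xi_{-1}=\{0\}$. Let $H_n$ be the orthogonal complement of $\Xi_{n-1}$ in $\Xi_n$ with respect to $\rho$. The orthogonal projections onto $\Xi_n$ and $H_n$ are $P_n$ and $Q_n$. Given $p\geq1$ and a finite element space $X_h\subset H_0^1(\mathcal{O})$, the Galerkin matrix $A$ represents the symmetric positive definite form
$$
\mathcal{B}(u,v)=\E\int_{\mathcal{O}}a\,\nabla_xu\cdot\nabla_xv\dd x,\qquad u,v\in X_h\otimes\Xi_p .
$$

\section{Block preconditioners}
\label{sec: preconditioners}

The splitting $\Xi_p=\Xi_{p-1}\oplus H_p$ gives the block form of $A$ and the two preconditioners of \cite{zheng-lin-xu}:
$$
A=\begin{bmatrix}\hat A&W^T\\W&D\end{bmatrix},\qquad
B_T=\begin{bmatrix}\hat A&0\\W&D\end{bmatrix},\qquad
B_S=B_T\begin{bmatrix}\hat A&0\\0&D\end{bmatrix}^{-1}B_T^T .
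$$
The mean-based preconditioner $B_D$ is obtained from $A$ by replacing $a$ with $\E a$. Define $\mu_p(\rho)$ as the largest number such that
\begin{equation}
\E[\ell f^2]\geq\mu_p(\rho)\,\E[\ell\,(Q_pf)^2]\qquad\text{for all admissible $\ell$ and all }f\in\Xi_p .
\label{scalar}
\end{equation}
The next lemma is standard; compare \cite{zheng-lin-xu, kubinova}.

\begin{lemma}
\label{lemma-reduction}
The matrices $AB_T^{-1}$ and $B_S^{-1}A$ have the same spectrum. It lies in $(0,1]$ and contains $1$, and its minimum satisfies $\mu_{\min}\geq\max\{\mu_p(\rho),1/\kappa\}$. If $a(x,\xi)=\ell(\xi)$, then $\mu_{\min}\leq\E[\ell f^2]/\E[\ell(Q_pf)^2]$ for every $f\in\Xi_p\setminus\Xi_{p-1}$.
\end{lemma}

\begin{proof}
Let $S=D-W\hat A^{-1}W^T$, and let $T$ be the unit block lower triangular matrix with off-diagonal block $W\hat A^{-1}$. Then
$$
A=T\,\mathrm{diag}(\hat A,S)\,T^T,\qquad B_T=T\,\mathrm{diag}(\hat A,D),\qquad B_S=B_TT^T .
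$$
So both spectra equal $\{1\}\cup\sigma(D^{-1}S)\subset(0,1]$. By the minimum property of the Schur complement,
$$
\mu_{\min}=\min_{Q_pu\neq0}\frac{\mathcal{B}(u,u)}{\mathcal{B}(Q_pu,Q_pu)} .
$$
Applying (\ref{scalar}) with $\ell=a(x,\cdot)$ to each component of $\nabla_xu(x,\cdot)$ gives $\mu_{\min}\geq\mu_p(\rho)$. The inequality $\E[(Q_pf)^2]\leq\E[f^2]$ gives $\mu_{\min}\geq1/\kappa$. For the last statement take $u=v(x)f(\xi)$.
\end{proof}

\begin{remark}
\label{remark-cg}
Although $B_T$ is nonsymmetric, $\mu_{\min}$ controls the generalized preconditioned conjugate gradient (GPCG) method used in \cite{zheng-lin-xu}. Since $f_0$ is deterministic, the load vector has the form $[r;0]$. For such vectors,
$$
B_T^{-1}[r;0]=[\hat A^{-1}r;\,-D^{-1}W\hat A^{-1}r],\qquad AB_T^{-1}[r;0]=[S_A\hat A^{-1}r;\,0],
$$
where $S_A=\hat A-W^TD^{-1}W$. From a zero initial guess, GPCG is therefore the ordinary conjugate gradient method for $S_A$ preconditioned by $\hat A$, and the condition number is at most $1/\mu_{\min}$.
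\end{remark}

\begin{remark}
\label{remark-peaks}
Let $m=p=1$ and let $\rho$ be even with $\Gamma=[-1,1]$. The choice $\ell=1+\xi$, $f=1-\xi$ gives $\mu_1(\rho)\leq\E[1-\xi^2]/\E[\xi^2]$. This tends to zero as $\rho$ concentrates near $\pm1$. So the interval $(0,1]$ cannot be improved for general densities.
\end{remark}

\section{Convergence analysis}
\label{sec: convergence}

In this section we bound $\mu_p(\rho)$ from below, first for all log-concave densities and then for products.

\subsection{Dependent variables}
Two lemmas are needed. The first takes the place of explicit recurrence coefficients. It comes from moving two independent copies of $\xi$ towards each other.

\begin{lemma}
\label{lemma-twopoint}
Let $\rho$ be log-concave on $\R^m$ and let $\ell$ be admissible. Let $g\in H_j$, and let $f\in\Xi_n$ satisfy $\E[\ell fq]=0$ for all $q\in\Xi_{n-1}$. Then
$$
\E[\ell g^2]\,\E[f^2]\leq(2m+2n+2j+1)\,\E[\ell f^2]\,\E[g^2].
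$$
\end{lemma}

\begin{proof}
Put $\varrho(\xi,\eta)=\rho(\xi)\rho(\eta)$ and $\Psi(\xi,\eta)=\ell(\xi)f(\xi)^2g(\eta)^2$. For $0\leq\theta<1/2$ the map
$$
T_\theta(\xi,\eta)=\big((1-\theta)\xi+\theta\eta,\;\theta\xi+(1-\theta)\eta\big)
$$
has determinant $(1-2\theta)^m$, and $\varrho\leq\varrho\circ T_\theta$ by log-concavity. Since $\Psi\geq0$ wherever $\varrho>0$,
$$
\int(\Psi\circ T_\theta)\,\varrho\leq\int(\Psi\varrho)\circ T_\theta=(1-2\theta)^{-m}\int\Psi\varrho .
$$
The left side is a polynomial in $\theta$, and equality holds at $\theta=0$. Comparing derivatives there gives
\begin{equation}
\int(\eta-\xi)\cdot(\nabla_\xi\Psi-\nabla_\eta\Psi)\,\varrho\leq2m\int\Psi\varrho .
\label{virial}
\end{equation}
For fixed $\eta$ we have $(\eta-\xi)\cdot\nabla\ell=\ell(\eta)-\ell(\xi)$, and $(\eta-\xi)\cdot\nabla f\in-nf+\Xi_{n-1}$ by Euler's identity. Hence
$$
\int(\eta-\xi)\cdot\nabla_\xi\Psi\,\varrho=\E[\ell g^2]\,\E[f^2]-(2n+1)\,\E[\ell f^2]\,\E[g^2].
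$$
For fixed $\xi$ we have $(\eta-\xi)\cdot\nabla g(\eta)\in jg+\Xi_{j-1}$, so
$$
\int(\eta-\xi)\cdot\nabla_\eta\Psi\,\varrho=2j\,\E[\ell f^2]\,\E[g^2].
$$
Insert both identities in (\ref{virial}).
\end{proof}

The second is the localization theorem of Kannan, Lov\'asz and Simonovits. Its use for dimension-free polynomial inequalities is well known; see \cite{carbery-wright}. An \emph{exponential needle} is a segment in $\R^m$ with a weight $e^{ct}$, where $t$ is arc length and $c\in\R$.

\begin{lemma}\cite[Theorem 2.7]{kls}
\label{lemma-kls}
Let $f_1,\dots,f_4$ be nonnegative continuous functions on $\R^m$. If $\int f_1\int f_2\leq\int f_3\int f_4$ for integration over every exponential needle, then the same holds for integration against every compactly supported log-concave function.
\end{lemma}

\begin{theorem}
\label{thm-general}
Let $\rho$ be log-concave and let $a$ satisfy (\ref{coefficient}). Then, for every $X_h$,
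$$
\sigma(AB_T^{-1})\subset\left[\frac{1}{\min\{\kappa,\;2m+4p+1,\;6(p+1)^2\}},\;1\right].
$$
\end{theorem}

\begin{proof}
By Lemma \ref{lemma-reduction}, only $\mu_p(\rho)$ has to be estimated. Fix an admissible $\ell$ and $0\neq g\in H_p$, and let $f$ minimize $\E[\ell f^2]$ over $g+\Xi_{p-1}$. Then Lemma \ref{lemma-twopoint} applies with $n=j=p$. Since $\E[f^2]\geq\E[g^2]$, it gives $\mu_p(\rho)\geq1/(2m+4p+1)$.

The remaining bound follows by taking $g=Q_pf$ in the inequality
\begin{equation}
\E[\ell g^2]\,\E[f^2]\leq6(p+1)^2\,\E[\ell f^2]\,\E[g^2],\qquad f,g\in\Xi_p ,
\label{four}
\end{equation}
which we now prove.

First let $m=1$. The matrix $J$ of the form $\E[\ell fg]$ in the orthonormal polynomial basis of $\Xi_p$ is tridiagonal and positive definite, and (\ref{four}) is a bound on its condition number. Changing the sign of every other basis vector shows that $2\,\mathrm{diag}(J)-J$ is positive definite. Thus $\|J\|\leq2\max_jJ_{jj}$. If $g_0,\dots,g_p$ are the orthonormal polynomials for the weight $\ell\rho$, then $\mathrm{tr}\,J^{-1}=\sum_n\E[g_n^2]$. Lemma \ref{lemma-twopoint} gives $J_{jj}\,\E[g_n^2]\leq2n+2p+3$. Therefore
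$$
\|J\|\,\|J^{-1}\|\leq2\sum_{n=0}^p(2n+2p+3)=6(p+1)^2 .
$$

For general $m$, let $\ell_+=\max\{\ell,0\}$ and $R>0$, and put
$$
f_1=\ell_+g^2,\quad f_2=\min\{1,R\ell_+\}f^2,\quad f_3=6(p+1)^2\ell_+f^2,\quad f_4=g^2 .
$$
The hypothesis of Lemma \ref{lemma-kls} follows from the case $m=1$, applied to the part of the needle where $\ell>0$. Use the lemma for $\rho$ restricted to the ball of radius $R$, and let $R\to\infty$. Since $\ell>0$ almost surely, this gives (\ref{four}).
\end{proof}

\subsection{Independent variables}
For a density on $\R$, write the recurrence of the orthonormal polynomials as
$$
t\psi_n=\beta_{n+1}\psi_{n+1}+\alpha_n\psi_n+\beta_n\psi_{n-1},\qquad\beta_n>0 .
$$
For regular exponential weights, $\beta_n$ is known to be comparable to the spread of the zeros \cite{levin-lubinsky}. We need a constant that is valid for all log-concave weights and all degrees. The proof combines Freud's integration by parts with a comparison of weights as in Markov's theorem on zeros \cite[\S6.12]{szego}.

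\begin{lemma}
\label{lemma-jacobi}
Let $\rho$ be log-concave on $\R$, let $N\geq1$, and let $z$ be the minimum of $\E[tq^2]/\E[q^2]$ over $0\neq q\in\Xi_N$. Then
$$
\bar\alpha-z\leq8\beta_N,\qquad\text{where }\bar\alpha=\tfrac12(\alpha_{N-1}+\alpha_N).
$$
\end{lemma}

\begin{proof}
All quantities depend continuously on finitely many moments. After convolution with a narrow Gaussian, we may assume $\rho=e^{-V}$ with $V$ smooth and convex and $V''$ bounded.

We first show that
\begin{equation}
(z-t_0)\,V'(t_0)\leq4N\qquad\text{for all }t_0\in\R .
\label{laguerre}
\end{equation}
Choose $0\neq q\in\Xi_N$ with $\E[(t-z)q^2]=0$. Suppose that $z-t_0$ and $v=V'(t_0)$ are both positive. The case where both are negative is the mirror image, and the other cases are trivial. As $\rho(t)e^{vt}$ is nonincreasing on $[t_0,\infty)$,
$$
0\leq\int_{t_0}^\infty(t-z)q^2\rho\dd t\leq\rho(z)\int_{t_0}^\infty(t-z)q^2e^{-v(t-z)}\dd t .
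$$
In the variable $v(t-t_0)$, this says that $v(z-t_0)$ is at most the largest eigenvalue of the Jacobi matrix of the Laguerre weight. That matrix has diagonal $1,3,\dots,2N+1$ and off-diagonal $1,\dots,N$, so its row sums are at most $4N$. This proves (\ref{laguerre}).

Next, the identity $\E[V'q]=\E[q']$ for polynomials $q$ gives
$$
\E[V'\psi_n^2]=0,\qquad\E[tV'\psi_n^2]=2n+1,\qquad\E[V'\psi_N\psi_{N-1}]=N/\beta_N .
$$
The probability measure $\mathrm{d}\nu=\frac12(\psi_{N-1}^2+\psi_N^2)\rho\dd t$ has mean $\bar\alpha$ and satisfies
$$
\int V'\dd\nu=0,\qquad\int(t-\bar\alpha)V'\dd\nu=2N .
$$
Let $s$ be its median and put $I=\int_s^\infty V'\dd\nu=-\int_{-\infty}^sV'\dd\nu$. Since $V'$ is nondecreasing,
\begin{equation}
N/\beta_N=\E\big[(V'-V'(s))\psi_N\psi_{N-1}\big]\leq\int|V'-V'(s)|\dd\nu=2I .
\label{I-lower}
\end{equation}
Chebyshev's inequality for two nondecreasing functions gives
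$$
\int_s^\infty(t-\bar\alpha)V'\dd\nu\geq2I\int_s^\infty(t-\bar\alpha)\dd\nu\geq0 .
$$
Together with (\ref{laguerre}), this yields
$$
(\bar\alpha-z)I=\int_{-\infty}^s(t-\bar\alpha)V'\dd\nu+\int_{-\infty}^s(z-t)V'\dd\nu\leq2N+2N .
$$
Now use (\ref{I-lower}).
\end{proof}

\begin{theorem}
\label{thm-independent}
Let $\xi_1,\dots,\xi_m$ be independent with log-concave densities, and let $a$ satisfy (\ref{coefficient}). Then, for all $m$, $p$ and $X_h$,
$$
\sigma(AB_T^{-1})\subset[1/64,\,1].
$$
\end{theorem}

\begin{proof}
First let $m=1$. We show $\E[\ell f^2]\geq\frac1{64}\E[\ell\psi_n^2]$ for $n\geq0$ and $f\in\psi_n+\Xi_{n-1}$. This is clear for constant $\ell$. Otherwise, after reflection and scaling, $\ell=t-t_0$. Take $N=n+1$ and $z$ as in Lemma \ref{lemma-jacobi}. Then $z\geq t_0$, so $\ell$ is the sum of $t-z$ and a nonnegative constant, and it is enough to treat $t-z$.

The form $\E[(t-z)q\tilde q]$ is positive semidefinite on $\Xi_N$. By the Cauchy-Schwarz inequality,
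$$
\beta_N^2=\E[(t-z)f\psi_N]^2\leq(\alpha_N-z)\,\E[(t-z)f^2].
$$
In particular $\alpha_N>z$. By Lemma \ref{lemma-jacobi},
$$
64\beta_N^2\geq(\bar\alpha-z)^2\geq(\alpha_N-z)(\alpha_n-z).
$$
Since $\alpha_n-z=\E[(t-z)\psi_n^2]$, the case $m=1$ follows.

For general $m$, the set $\Gamma$ is a product of intervals. An admissible function is therefore a sum $c+\sum_k\ell_k(\xi_k)$ of nonnegative affine terms. Both sides of (\ref{scalar}) are additive in $\ell$, so we may take $\ell=\ell_k$. Expand $f=\sum_if_i(\xi_k)\chi_i$, where the $\chi_i$ are the orthonormal product polynomials in the other variables. Then $f_i$ has degree at most $n_i=p-\deg\chi_i$, and $Q_pf=\sum_i(Q_{n_i}f_i)\chi_i$. Summing the univariate inequality over $i$ gives $\mu_p(\rho)\geq1/64$, and Lemma \ref{lemma-reduction} applies.
\end{proof}

\begin{remark}
The best constant in Theorem \ref{thm-independent} is at most $1/2$. For the uniform law on $[-1,1]$ and $\ell=1+t$, the Schur complements obey $s_0=1$ and $s_n=1-\beta_n^2/s_{n-1}$ with $\beta_n^2=n^2/(4n^2-1)$. Hence $s_n=(n+1)/(2n+1)$.
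\end{remark}

\section{Examples with dependent variables}
\label{sec: examples}

In this section we reproduce the two peaks of Remark \ref{remark-peaks} inside a convex body. Let $\K\subset\R\times\R^k$ be an origin-symmetric convex body with sections $\K_t=\{y:(t,y)\in\K\}$. Let $\Lambda\neq0$ be a linear functional on $\Xi_d(\R^k)$ that vanishes on $\Xi_{d-1}(\R^k)$. The role of the density of $t$ will be played by a high power of
\begin{equation}
w(t)=\min\Big\{\int_{\K_t}q^2\dd y:\;q\in\Xi_d(\R^k),\;\Lambda(q)=1\Big\}.
\label{def-w}
\end{equation}
For $d=0$ this function is log-concave by the Brunn-Minkowski inequality. For $d=1$ it is log-concave by Hadwiger's inequality for moments of inertia \cite{hadwiger}; see \cite{li-wan-zhang} for a recent account. The following two lemmas show that for some larger $d$ it can have a strict local minimum at $t=0$.

\subsection{Failure of log-concavity in high degree}
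In the first lemma, norms and projections refer to the standard Gaussian measure on $\R^2$.

\begin{lemma}
\label{lemma-gauss}
There are an even integer $d$, an even polynomial $F\in H_d$ with $\|F\|=1$, and an odd function $\varphi\in C_c^\infty(\R^2)$ such that
\begin{equation}
\|\varphi F\|^2>2\,\|P_{d-1}(\varphi F)\|^2+\|F\nabla\varphi\|^2 .
\label{gauss}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a Fourier model.} Let $b(s)=\cos s$ for $|s|\leq\pi/2$ and $b(s)=0$ otherwise. Direct integration and Parseval's identity on $[-\pi/2,\pi/2]$ give
$$
\hat b(\omega)=\int b(s)e^{-i\omega s}\dd s=\frac{2\cos(\pi\omega/2)}{1-\omega^2},\qquad\sum_{n\in\mathbb{Z}}\hat b(\omega+2n)^2=\frac{\pi^2}{2}.
$$
Put $\omega^0=(2/3,2/3)$ and $c_j=\sin(\pi j\cdot\omega^0)$ for $j\in\mathbb{Z}^2$, and let
$$
u_J(s)=\sum_{|j|_\infty\leq J}c_j\,b(s_1-\pi j_1)\,b(s_2-\pi j_2).
$$
Then $\hat u_J(\omega)=\hat b(\omega_1)\hat b(\omega_2)Z_J(\omega)$ with $Z_J(\omega)=\sum_{|j|_\infty\leq J}c_je^{-i\pi j\cdot\omega}$. Up to a constant, $Z_J$ is the difference of two Dirichlet kernels centered at the distinct points $\pm\omega^0$ of the torus $\R^2/2\mathbb{Z}^2$. So the probability measure on the torus proportional to $|Z_J|^2$ converges weakly to $\frac12(\delta_{\omega^0}+\delta_{-\omega^0})$.

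The point $\omega^0$ has $|\omega^0|^2=8/9$, and all other points of $\omega^0+2\mathbb{Z}^2$ have $|\omega|^2\geq20/9$. Hence the periodization of $\mathbf{1}_{\{|\omega|^2<2\}}\hat b(\omega_1)^2\hat b(\omega_2)^2$, which is bounded, is continuous at $\pm\omega^0$ with value $\hat b(2/3)^4=(9/5)^4$. It follows that
\begin{equation}
\lim_{J\to\infty}\frac{\int_{|\omega|^2<2}|\hat u_J|^2}{\int_{\R^2}|\hat u_J|^2}=\frac{(9/5)^4}{(\pi^2/2)^2}<0.44 .
\label{fraction}
\end{equation}
Fix $J$ for which the quotient is less than $1/2$.

\emph{Step 2: Hermite polynomials.} Let $r$ be even, $d=2r$, and $F(y)=He_r(y_1)He_r(y_2)/r!$, where $He_r$ is the monic Hermite polynomial. Put $\gamma=(r+1/2)^{1/2}$. The function $\chi_r(s)=He_r(s/\gamma)e^{-s^2/(4\gamma^2)}/He_r(0)$ solves
$$
-\chi_r''+\frac{s^2}{4\gamma^4}\chi_r=\chi_r,\qquad\chi_r(0)=1,\quad\chi_r'(0)=0 .
$$
Thus $\chi_r\to\cos$ in $C^1$ on compact sets as $r\to\infty$. Number the intervals $I_n$ between the zeros of $\chi_r$ consecutively, with $0\in I_0$. For fixed $n$, the endpoints of $I_n$ tend to $\pi n\pm\pi/2$.

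For large $r$, define $\varphi_0(y)=(-1)^{j_1+j_2}c_j$ if $\gamma y\in I_{j_1}\times I_{j_2}$ with $|j|_\infty\leq J$, and $\varphi_0(y)=0$ elsewhere. This function is odd, bounded, compactly supported, and locally constant on $\{F\neq0\}$. Moreover,
$$
\varphi_0(s/\gamma)\,\chi_r(s_1)\chi_r(s_2)\to u_J(s)\quad\text{in }L^2(\R^2).
$$

The map $v\mapsto v(s/\gamma)e^{-|s|^2/(4\gamma^2)}$ is a multiple of a unitary map from the Gaussian $L^2$ space onto $L^2(\R^2)$. It sends $\varphi_0F$ to a multiple of the left side above. It sends $H_n$ to the eigenspace of $\mathcal{L}_r=-\Delta+|s|^2/(4\gamma^4)$ with eigenvalue $(n+1)/\gamma^2$, and this eigenvalue equals $2$ for $n=d$. So $P_{d-1}$ corresponds to the spectral projection of $\mathcal{L}_r$ for the interval $(-1,2)$.

We have $\mathcal{L}_rv\to-\Delta v$ for all $v$ in the common core $C_c^\infty(\R^2)$. This implies strong resolvent convergence. The spectral projections for $(-1,2)$ then converge strongly, because the endpoints are not eigenvalues of $-\Delta$ \cite[Theorems VIII.25(a) and VIII.24(b)]{reed-simon}. Therefore $\|P_{d-1}(\varphi_0F)\|^2/\|\varphi_0F\|^2$ tends to the quotient in (\ref{fraction}) for our fixed $J$. Fix $r$ such that
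$$
\|\varphi_0F\|^2>2\|P_{d-1}(\varphi_0F)\|^2 .
$$

\emph{Step 3: smoothing.} Let $\vartheta$ be smooth and even, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Then $\varphi_\epsilon=\varphi_0\,\vartheta(F/\epsilon)$ is odd and belongs to $C_c^\infty(\R^2)$. As $\epsilon\to0$, dominated convergence gives $\varphi_\epsilon F\to\varphi_0F$ and
$$
F\nabla\varphi_\epsilon=\varphi_0\,(F/\epsilon)\,\vartheta'(F/\epsilon)\,\nabla F\to0
$$
in the Gaussian $L^2$ space. Hence (\ref{gauss}) holds for $\varphi=\varphi_\epsilon$ with small $\epsilon$.
\end{proof}

The next proof uses two familiar devices. One is the second variation that links Pr\'ekopa's theorem to the variance inequality of Brascamp and Lieb \cite{brascamp-lieb}. The other is the replacement of a log-concave weight by extra coordinates.

\begin{lemma}
\label{lemma-body}
There are $k$, an even $d$, an origin-symmetric convex body $\K\subset\R\times\R^k$ and a functional $\Lambda$ as above, such that the moments of $\K_t$ are smooth near $t=0$ and the function (\ref{def-w}) satisfies $w''(0)>0$.
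\end{lemma}

\begin{proof}
We use repeatedly that the minimum of a positive definite quadratic form $M$ under the constraint $\Lambda(q)=1$ is $1/(\Lambda^TM^{-1}\Lambda)$.

\emph{Step 1: a log-concave weight.} Take $d,F,\varphi$ from Lemma \ref{lemma-gauss}, and let $\delta>0$ be smaller than the difference of the two sides of (\ref{gauss}). Put
$$
V(t,y)=\tfrac12|y|^2+t\varphi(y)+\tfrac12t^2\big(|\nabla\varphi(y)|^2+\delta\big),\qquad y\in\R^2 .
$$
Then $V(-t,-y)=V(t,y)$. At $t=0$ the Hessian of $V$ is the form $(\tau,v)\mapsto|\tau\nabla\varphi+v|^2+\delta\tau^2$, which is positive definite uniformly in $y$. The Hessian at $t$ differs from it by $O(|t|)$, uniformly in $y$. So $V$ is convex on a strip $|t|\leq t_1$.

Let $\Lambda_0(q)=\langle F,q\rangle$, in the Gaussian inner product. In this inner product, the form $(2\pi)^{-1}\int q^2e^{-V(t,y)}\dd y$ on $\Xi_d(\R^2)$ is represented by
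$$
M(t)=I-tP_d\varphi+\tfrac12t^2P_d\big(\varphi^2-|\nabla\varphi|^2-\delta\big)+O(t^3),
$$
where functions act by multiplication. Since $\varphi F$ is odd and $d$ is even, $P_d(\varphi F)=P_{d-1}(\varphi F)$. Expanding the inverse gives
$$
\langle M(t)^{-1}F,F\rangle=1-\tfrac12t^2\Big(\|\varphi F\|^2-2\|P_{d-1}(\varphi F)\|^2-\|F\nabla\varphi\|^2-\delta\Big)+O(t^3).
$$
The bracket is positive, so the constrained minimum has a positive second derivative at $0$. Moments over growing squares converge in $C^2([-t_1,t_1])$ to the moments over $\R^2$. Hence, for a large square $\Omega$ centered at the origin, the function
$$
w_\Omega(t)=\min\Big\{\int_\Omega q^2e^{-V(t,y)}\dd y:\;q\in\Xi_d(\R^2),\;\Lambda_0(q)=1\Big\}
$$
also satisfies $w_\Omega''(0)>0$.

\emph{Step 2: a convex body.} For a large integer $L$, the function $r=1-V/L$ is positive, concave and even on $[-t_1,t_1]\times\Omega$. So
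$$
\K=\{(t,y,z)\in[-t_1,t_1]\times\Omega\times\R^L:\;|z|_\infty\leq r(t,y)\}
$$
is an origin-symmetric convex body, with $k=L+2$. The moments of its sections are smooth for $|t|<t_1$. Let $\|\cdot\|_*$ be the $L^2$ norm for the uniform probability on $[-1,1]^L$. For $q\in\Xi_d(\R^k)$, let $\bar q(y)$ be the mean of $q(y,\cdot)$ over this cube, and put $\Lambda(q)=\Lambda_0(\bar q)$. This functional vanishes on $\Xi_{d-1}(\R^k)$. With the Euler operator $\mathcal{E}=\sum_lz_l\partial_{z_l}$, scaling in $z$ gives
\begin{equation}
2^{-L}\int_{\K_t}q^2=\int_\Omega r^L\,\big\|e^{(\log r)\mathcal{E}}q(y,\cdot)\big\|_*^2\dd y .
\label{lifted}
\end{equation}

Let $g\in\Xi_d(\R^L)$ and let $\E_l$ be the average in $z_l$ over $[-1,1]$. Then $\|z_l\partial_{z_l}g\|_*\leq c\,\|g-\E_lg\|_*$, where $c$ depends only on $d$. Also $\sum_l\|g-\E_lg\|_*^2\leq d\,\|g\|_*^2$, because each Legendre product in $\Xi_d$ involves at most $d$ variables. Hence $\|\mathcal{E}g\|_*\leq c\sqrt{dL}\,\|g\|_*$.

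Since $\log r$ and its first two $t$-derivatives are $O(1/L)$, we obtain
$$
e^{(\log r)\mathcal{E}}=I+O(L^{-1/2}),\qquad r^L=e^{-V}+O(L^{-1}),
$$
uniformly and with two $t$-derivatives. Give $\Xi_d(\R^k)$ the norm $(\int_\Omega\|q(y,\cdot)\|_*^2\dd y)^{1/2}$. In the associated operator norm, the form (\ref{lifted}) differs from
$$
M_*(t)[q]=\int_\Omega e^{-V(t,y)}\|q(y,\cdot)\|_*^2\dd y
$$
by $O(L^{-1/2})$, again with two $t$-derivatives. The norms of $M_*^{-1}$, $M_*'$, $M_*''$ and $\Lambda$ are bounded independently of $L$. By Jensen's inequality, the minimum of $M_*(t)$ under $\Lambda(q)=1$ is $w_\Omega(t)$. Therefore $2^{-L}w\to w_\Omega$ in $C^2$ near $0$, and $w''(0)>0$ for large $L$.
\end{proof}

\subsection{Sharpness of the spectral bound}
Lemma \ref{lemma-body} provides only a slight failure of log-concavity. We amplify it by taking Cartesian powers of the sections.

\begin{theorem}
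\label{thm-sharp}
There is an absolute constant $C$ with the following property. For all $m,p\geq1$ and $1<\kappa<\infty$, there is an origin-symmetric convex body $\Gamma\subset\R^m$ whose uniform distribution has identity covariance, and a positive coefficient $a=1+c\,\xi_1$ of contrast $\kappa$, such that for every $X_h$
$$
\mu_{\min}\leq\frac{C}{\min\{m,p,\kappa\}} .
$$
\end{theorem}

\begin{proof}
Fix $k,d,\K,\Lambda$ from Lemma \ref{lemma-body}. All constants below depend only on these objects. We write $y$ for a point of $\R^k$.

\emph{Step 1: a polynomial that is optimal on two sections.} The minimizer $R_t$ in (\ref{def-w}) is smooth in $t$ near $0$ and satisfies
\begin{equation}
\int_{\K_t}R_t\,q\dd y=w(t)\Lambda(q),\qquad q\in\Xi_d(\R^k).
\label{riesz}
\end{equation}
We have $\K_{-t}=-\K_t$, and $\Lambda$ is invariant under $y\mapsto-y$ because $d$ is even. So $w$ is even and $R_{-t}(y)=R_t(-y)$. For small $\tau>0$ let
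$$
\Phi_t=\frac{R_\tau+R_{-\tau}}{2}+\frac{t}{\tau}\,\frac{R_\tau-R_{-\tau}}{2},\qquad\tilde w(t)=\int_{\K_t}\Phi_t^2\dd y .
$$
The polynomial $R_\tau-R_{-\tau}$ is odd, so its degree is at most $d-1$. Thus $\Phi_t(y)$ has \emph{total} degree at most $d$ in $(t,y)$.

Since $\Lambda(\Phi_t-R_t)=0$, identity (\ref{riesz}) and the error bound for linear interpolation give, for $|t|\leq\tau$,
$$
0\leq\tilde w(t)-w(t)=\int_{\K_t}(\Phi_t-R_t)^2\dd y=O\big((\tau^2-t^2)^2\big).
$$
Since $w$ is even and $w''(0)>0$, the difference $w(\tau)-w(t)$ lies between two positive multiples of $\tau^2-t^2$. The constants in both estimates are independent of small $\tau$. Fix $\tau$ small enough. Rescale $t$ so that $\tau=1$, and rescale $\Lambda$ so that $w(1)=1$. Then there are $c_1,c_2>0$ with
\begin{equation}
e^{-c_2(1-t^2)}\leq w(t)\leq\tilde w(t)\leq e^{-c_1(1-t^2)},\qquad|t|\leq1 .
\label{peaks}
\end{equation}

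\emph{Step 2: the case $m=nk+1$, $p=nd+1$ with $n\geq1$.} The set
$$
\Gamma=\{(t,y^1,\dots,y^n):\;|t|\leq1,\;y^i\in\K_t\text{ for all }i\}
$$
is an origin-symmetric convex body in $\R^m$. On it define
$$
f=(1-t)\prod_{i=1}^n\Phi_t(y^i)\in\Xi_p,\qquad G=t\prod_{i=1}^nR_t(y^i)\in L^2(\Gamma).
$$

We claim that $G$ is orthogonal to $\Xi_{p-1}$. Consider a monomial $t^l\prod_iq_i(y^i)$ of degree at most $nd$. If some $q_i$ has degree less than $d$, then the integral against $G$ in the variable $y^i$ vanishes by (\ref{riesz}). Otherwise all $q_i$ have degree $d$ and $l=0$. The integral is then $\prod_i\Lambda(q_i)\int_{-1}^1t\,w^n\dd t=0$. This proves the claim.

By (\ref{riesz}) and the evenness of $w$,
$$
-\int_\Gamma G\,Q_pf=-\int_\Gamma Gf=\int_{-1}^1t^2w^n\dd t=\int_\Gamma G^2 .
$$
The Cauchy-Schwarz inequality and (\ref{peaks}) now give
$$
\int_\Gamma(Q_pf)^2\geq\int_{-1}^1t^2e^{-c_2n(1-t^2)}\dd t\geq\frac{c_3}{n}.
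$$

Let $\ell=1+\epsilon+t$ with $\epsilon=2/(\kappa-1)$. Its contrast on $\Gamma$ is $\kappa$. Because $\Gamma$ is symmetric, every element of $H_p$ has parity $(-1)^p$. So $(Q_pf)^2$ is even, and
$$
\int_\Gamma\ell\,(Q_pf)^2=(1+\epsilon)\int_\Gamma(Q_pf)^2\geq\frac{c_3}{n}.
$$
On the other hand, $\ell\,(1-t)^2\leq2(1-t^2)+4\epsilon$, so
$$
\int_\Gamma\ell f^2\leq\int_{-1}^1\big(2(1-t^2)+4\epsilon\big)e^{-c_1n(1-t^2)}\dd t\leq c_4\Big(\frac1{n^2}+\frac{\epsilon}{n}\Big).
$$
For $a=\ell/(1+\epsilon)$, Lemma \ref{lemma-reduction} yields
\begin{equation}
\mu_{\min}\leq\frac{c_4}{c_3}\Big(\frac1n+\frac{2}{\kappa-1}\Big).
\label{upper}
\end{equation}

\emph{Step 3: general $m$ and $p$.} Let $n=\lfloor\min\{(m-2)/k,\,(p-1)/d\}\rfloor$. If $n<1$ or $\kappa<2$, then $\min\{m,p,\kappa\}$ is bounded by an absolute constant. In that case a cube will do, since $\mu_{\min}\leq1$.

Otherwise $n\geq c_5\min\{m,p\}$. Take the product of the body of Step 2 with $[-1,1]^{m-nk-1}$. Multiply $f$ and $G$ by the Legendre polynomial of degree $p-nd-1$ in one of the new coordinates. Then $f\in\Xi_p$. Also $G$ is orthogonal to $\Xi_{p-1}$: a monomial whose degree in that coordinate is less than $p-nd-1$ integrates to zero against the Legendre factor, and any other has degree at most $nd$ in the old variables. All integrals over $\Gamma$ in Step 2 acquire the same positive factor, so (\ref{upper}) persists.

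Finally, orthonormalize the coordinates by the Gram-Schmidt process, starting with $t$. This linear change preserves each space $\Xi_j$, makes the covariance the identity, and makes $\xi_1$ a multiple of $t$.
\end{proof}

\begin{remark}
In these examples the condition number of $B_D^{-1}A$ is at most $\kappa$. For $\kappa\leq\min\{m,p\}$, that of $B_S^{-1}A$ is at least $\kappa/C$. Solving exactly with the whole block $\hat A$ then gains no more than a constant factor over the mean-based preconditioner.
\end{remark}

\begin{remark}
It is not essential that $a$ involves only $\xi_1$. Choose bounded functions $b_2,\dots,b_m$ that are orthonormal in $L^2(\mathcal{O})$ and have mean zero, and add $\sum_{k\geq2}\sqrt{\lambda_k}b_k\xi_k$ to $a$. The result is a Karhunen-Lo\`eve expansion with $m$ nonzero terms. Since $\Gamma$ is bounded, $\kappa$ and $\mu_{\min}$ change arbitrarily little when the $\lambda_k>0$ are small.
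\end{remark}

\section{Conclusions}
We have analyzed the two-level block triangular preconditioner, with exact block solves, for positive affine coefficients and log-concave inputs. For independent inputs its spectrum lies in $[1/64,1]$. For dependent inputs the smallest eigenvalue is at least $1/(2m+4p+1)$ whatever the variance. By Remark \ref{remark-cg}, GPCG started from zero therefore needs $O(\sqrt{m+p})$ steps for a fixed reduction of the energy error. When $m$ and $p$ are comparable, Theorems \ref{thm-general} and \ref{thm-sharp} show that the worst value of $\mu_{\min}$ has exact order $1/\min\{p,\kappa\}$, even for uncorrelated variables that are uniform on a symmetric convex body.

The constant in Theorem \ref{thm-sharp} comes from limiting arguments and has not been computed, so the examples do not show a loss at the small degrees used in practice. The exact order when $m$ and $p$ are of very different size remains open, as does the question whether $1/64$ can be replaced by $1/2$.

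\begin{thebibliography}{99}

\bibitem{bespalov} {\sc A. Bespalov, D. Loghin, and R. Youngnoi}, {\em Truncation preconditioners for stochastic Galerkin finite element discretizations}, arXiv:2006.06428, 2020.

\bibitem{brascamp-lieb} {\sc H. J. Brascamp and E. H. Lieb}, {\em On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal., 22 (1976), pp. 366--389.

\bibitem{carbery-wright} {\sc A. Carbery and J. Wright}, {\em Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett., 8 (2001), pp. 233--248.

\bibitem{ghanem-spanos} {\sc R. G. Ghanem and P. D. Spanos}, {\em Stochastic Finite Elements: A Spectral Approach}, Springer, New York, 1991.

\bibitem{hadwiger} {\sc H. Hadwiger}, {\em Konkave Eik\"orperfunktionale und h\"ohere Tr\"agheitsmomente}, Comment. Math. Helv., 30 (1956), pp. 285--296.

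\bibitem{jakeman} {\sc J. D. Jakeman, F. Franzelin, A. Narayan, M. Eldred, and D. Pfl\"uger}, {\em Polynomial chaos expansions for dependent random variables}, Comput. Methods Appl. Mech. Engrg., 351 (2019), pp. 643--666.

\bibitem{kls} {\sc R. Kannan, L. Lov\'asz, and M. Simonovits}, {\em Isoperimetric problems for convex bodies and a localization lemma}, Discrete Comput. Geom., 13 (1995), pp. 541--559.

\bibitem{kubinova} {\sc M. Kub\'inov\'a and I. Pultarov\'a}, {\em Block preconditioning of stochastic Galerkin problems: New two-sided guaranteed spectral bounds}, arXiv:1904.13110, 2019.

\bibitem{levin-lubinsky} {\sc E. Levin and D. S. Lubinsky}, {\em Orthogonal Polynomials for Exponential Weights}, Springer, New York, 2001.

\bibitem{li-wan-zhang} {\sc H. Li, Y. Wan, and Y. Zhang}, {\em On the Brunn-Minkowski inequality for $q$-th dual quermassintegrals with $q>n$}, arXiv:2608.03949, 2026.

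\bibitem{powell-elman} {\sc C. E. Powell and H. C. Elman}, {\em Block-diagonal preconditioning for spectral stochastic finite-element systems}, IMA J. Numer. Anal., 29 (2009), pp. 350--375.

\bibitem{pultarova15} {\sc I. Pultarov\'a}, {\em Adaptive algorithm for stochastic Galerkin method}, Appl. Math., 60 (2015), pp. 551--571.

\bibitem{pultarova16} {\sc I. Pultarov\'a}, {\em Hierarchical preconditioning for the stochastic Galerkin method: Upper bounds to the strengthened CBS constants}, Comput. Math. Appl., 71 (2016), pp. 949--964.

\bibitem{reed-simon} {\sc M. Reed and B. Simon}, {\em Methods of Modern Mathematical Physics I: Functional Analysis}, revised ed., Academic Press, New York, 1980.

\bibitem{sousedik} {\sc B. Soused\'ik, R. G. Ghanem, and E. T. Phipps}, {\em Hierarchical Schur complement preconditioner for the stochastic Galerkin finite element methods}, Numer. Linear Algebra Appl., 21 (2014), pp. 136--151.

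\bibitem{szego} {\sc G. Szeg\H{o}}, {\em Orthogonal Polynomials}, 4th ed., American Mathematical Society, Providence, 1975.

\bibitem{ullmann} {\sc E. Ullmann}, {\em A Kronecker product preconditioner for stochastic Galerkin finite element discretizations}, SIAM J. Sci. Comput., 32 (2010), pp. 923--946.

\bibitem{zheng-lin-xu} {\sc B. Zheng, G. Lin, and J. Xu}, {\em Block triangular preconditioning for stochastic Galerkin method}, arXiv:1304.1755, 2013.

\end{thebibliography}

\end{document}
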